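# Distinguishing cause from effect when the regression fails: consistency of the original additive noise method

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to decide whether $X$ causes $Y$ or $Y$ causes $X$ is to regress each variable on the other and ask which residuals are independent of the input. The original implementation of this idea (Hoyer et al., 2009) was among the best methods in the benchmark study of Mooij et al. (2016). The consistency theorem of that study assumes that the regression is consistent in both directions. Whether this holds for the Gaussian process regression that the method uses was left open. It does not, already for $Y=X^2+E$ with Gaussian $X$ and $E$.

We prove that the method is nevertheless consistent, with unconstrained marginal-likelihood hyperparameters, data-dependent bandwidths, HSIC $p$-values and no sample splitting. We assume bounded densities and finite variances, and a mild further condition when $\mathbb E(X\mid Y)$ is constant. In contrast, entropy-based, Gaussian and empirical-Bayes scores built on the same regression can converge to the wrong direction. The proofs rest on a limit theorem for the maximal marginal likelihood and the residuals under misspecified noise. For a bounded signal-to-noise hyperparameter, we also recover the causal order of any number of variables.

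## 1. Introduction

Conditional independences cannot tell which of two dependent variables is the cause. Additive noise models can. If $Y=f(X)+E$ with $E$ independent of $X$, there is typically no such representation in the opposite direction. Hoyer et al. (2009) turned this into an algorithm that combines Gaussian process (GP) regression with the Hilbert–Schmidt Independence Criterion (HSIC). Mooij et al. (2016) call it ANM-pHSIC and found it to be one of the best of 37 methods.

Their main theorem was motivated by this finding. It concerns a variant with fixed HSIC kernels, and requires a *suitable* regression method: the mean squared error on the data used for testing must vanish in expectation, in both directions. For GP regression with reused data their conclusion is therefore conditional (see their Section 5.1.1). Other guarantees also rest on accurate regression or on function classes of controlled size (Kpotufe et al., 2014; Bühlmann et al., 2014; Nowzohour and Bühlmann, 2016). The debiased HSIC of Wornbard et al. (2026) needs a regression error of order $o(N^{-1/4})$.

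The anticausal regression, however, has misspecified noise by the very premise of the method. Recent analyses of marginal likelihood for the squared exponential kernel treat correctly specified noise or noise-free data (Hadji and Szabó, 2021; Qaqish et al., 2026; Pramanick and Karvonen, 2026). Grünwald and van Ommen (2017) showed empirically that heteroscedastic noise can make Bayesian linear regression overfit. We will see that the same mechanism acts in the anticausal direction. A consistency proof must therefore describe the residuals of a regression that fails.

Our contributions are the following:

- We determine the limit of the maximal marginal likelihood and the possible limits of the residuals (Theorem 4).
- We prove that ANM-pHSIC is consistent, without assuming that its regressions are (Theorem 8).
- We give a model on which ANM-pHSIC is asymptotically right and three competing scores are asymptotically wrong (Theorem 9).
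- We extend the positive result to causal orders (Theorem 10).

The next subsection defines the method. Section 2 studies the regression, Section 3 treats causal discovery, and Section 4 concludes. The longer proofs are in the appendices.

### 1.1 Problem setting

Let $(x_i,y_i)_{i\le N}$ be an i.i.d. sample of $(X,Y)\in\mathbb R^2$. For the regression of $Y$ on $X$, write
$$m(x)=\mathbb E(Y\mid X=x),\quad v(x)=\operatorname{Var}(Y\mid X=x),\quad \bar v=\mathbb E\,v(X),\quad \varepsilon=Y-m(X).$$
We denote averages over the sample by $P_N$ and population averages by $P$. The letter $M$ denotes constants that do not depend on $N$ and may change from line to line.

**Definition 1.** The pair $(X,Y)$ is **regular** if both variables have finite variance, $X$ has a bounded density $p$, and $Y$ has a conditional density with $\mathbb E\log^+p(Y\mid X)<\infty$.

GP regression uses the working model
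$$\mathbf y\sim\mathcal N\big(\mu\mathbf 1,\ \sigma^2(I+\rho K)\big),\qquad K_{ij}=e^{-(x_i-x_j)^2/2\ell^2}.$$
Put $R=(I+\rho K)^{-1}$ and $\mathbf z=\mathbf y-\mu\mathbf 1$. Given $(\rho,\ell)$, the marginal likelihood is maximized by $\mu=\mathbf 1^TR\mathbf y/\mathbf 1^TR\mathbf 1$ and $\sigma^2=Q:=\mathbf z^TR\mathbf z/N$, and we always use these values. It remains to minimize
$$J(\rho,\ell)=\tfrac1N\log\det(I+\rho K)+\log Q .$$
The posterior mean $\hat f$ has residuals $\mathbf r=\mathbf y-\hat f(\mathbf x)=R\mathbf z$. Since $0\preceq R\preceq I$,
$$P_Nr=0,\qquad P_Nr^2\le Q\le\min(e^J,\ P_Ny^2).\tag{1}$$

**Definition 2.** **Standard GP regression** is any measurable choice of $(\rho,\ell)\in[0,\infty)\times(0,\infty)$ with $J\le\inf J+o_P(1)$.

ANM-pHSIC applies standard GP regression in both directions and scores the residuals on the same data. Let $G,G'$ be Gaussian Gram matrices of the inputs and the residuals. Each bandwidth is the median of the nonzero pairwise distances. With bars denoting centering, put $\widehat{\rm HSIC}=(N-1)^{-2}\sum_{ij}\bar G_{ij}\bar G'_{ij}$.

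The $p$-value is the upper tail at $N\,\widehat{\rm HSIC}$ of a Gamma distribution (Gretton et al., 2008). Up to deterministic factors tending to one, its mean and variance are
$$(1-\operatorname{avg}G_{ij})(1-\operatorname{avg}G'_{ij})\quad\text{and}\quad 2\operatorname{avg}(\bar G_{ij}\bar G'_{ij})^2,$$
with averages over $i\ne j$. The score is minus the logarithm of the $p$-value, and the direction with the smaller score is returned. Standardizing the data does not change the output.

## 2. Gaussian Process Regression

### 2.1 Theory

Suppose that $\ell=c/N$. A point with many neighbours then has predictive variance close to $\sigma^2$, and an isolated point has predictive variance close to $\sigma^2(1+\rho)$. The working model can thus imitate noise that is large where inputs are sparse. In doing so it partly interpolates the isolated points.

On this scale the inputs look like a Poisson process. Let $t_0=0$, let $t_1,t_2,\dots$ be a Poisson process of intensity $\lambda$ on $\mathbb R$, and put $\mathsf K_{ij}=e^{-(t_i-t_j)^2/2}$. Appendix A.1 constructs the zeroth row $(\mathsf R_j)_{j\ge0}$ of $(I+\rho\mathsf K)^{-1}$, its sum $\mathsf S$, and the entry $\log(I+\rho\mathsf K)_{00}$. Define
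$$L(\lambda,\rho)=\mathbb E\log(I+\rho\mathsf K)_{00},\qquad A(\lambda,\rho)=\mathbb E\,\mathsf R_0,\qquad B(\lambda,\rho)=\mathbb E\,\mathsf S .$$

**Lemma 3.**

(a) *We have $\mathsf R_0\ge1/(1+\rho)$, $\sum_j\mathsf R_j^2\le1$, $0\le L\le\log(1+\rho)$, $e^{-L}\le A\le1$ and $0<B\le1$. The variables $\sum_j\mathsf R_j^k$, $k\ge2$, have positive means, and their joint law is continuous in $\lambda$.*

(b) *For every integer $k\ge1$, $L\le k\log(1+\rho\lambda)/\lambda+\rho/k!$. Also $B(\lambda,1)\to0$ as $\lambda\to\infty$.*

(c) *As $\rho\to\infty$, $\rho A\to\infty$. For $\lambda\le1$, $A\le M\rho^{-1/5}$ with an absolute constant.*

(d) *As $\tau=\rho/(1+\rho)\to0$, uniformly for bounded $\lambda$,*
$$L=\log(1+\rho)-\tfrac12\sqrt\pi\lambda\tau^2+O(\tau^3),\qquad(1+\rho)A=1+\sqrt\pi\lambda\tau^2+O(\tau^3).$$

The proof is in Appendix A.2. With $L,A,B$ evaluated at $(cp(X),\rho)$, let
$$\Phi(c,\rho,\mu)=\mathbb E\,L+\log\mathbb E\big[v(X)A+(m(X)-\mu)^2B\big].$$
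Let $\Phi^*$ be the infimum over $c>0$, $\rho\ge0$ and $\mu\in\mathbb R$. Letting $c\to\infty$ in $\Phi(c,1,0)$ and using Lemma 3(a,b) gives $\Phi^*\le\log\bar v$.

The *collapsed residual* is
$$V=(m(X)-\mu)\,\mathsf S+\sum_{j\ge0}\mathsf R_j\varepsilon_j .\tag{2}$$
Here, given $X=x$, the Poisson process has intensity $cp(x)$. The $\varepsilon_j$ are independent of it and i.i.d. with the law of $\varepsilon$ given $X=x$.

**Theorem 4.** *Let $(X,Y)$ be regular. Then $\Phi^*$ is finite and $\inf J\to\Phi^*$ in probability.*

*Moreover, for every $\delta>0$ there are sets $\mathcal T_N$ of samples, of probability at least $1-\delta$ for large $N$, with the following property. Take samples from $\mathcal T_N$ along any sequence $N\to\infty$, and any hyperparameters with $\limsup J\le\log\bar v$. Then one of the following holds along a subsequence.*

- **Smooth case.** *$N\ell\to\infty$, $J\to\log\bar v$ and $P_N(r-\varepsilon)^2\to0$. The empirical law of $(x_i,r_i)$ converges weakly to the law of $(X,\varepsilon)$.*
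- **Collapsed case.** *$(N\ell,\rho,\mu)$ has a finite limit $(c,\rho,\mu)$ with $c>0$, and $J\to\Phi(c,\rho,\mu)$. The empirical law of $(x_i,r_i)$ converges weakly to the law of $(X,V)$.*
- **Dilute case.** *$N\ell\to0$, $m$ is constant and $J\to\log\bar v$. The empirical law of $(x_i,(1+\rho)r_i)$ converges weakly to the law of $(X,\varepsilon)$.*

**Proof.** See Appendix A. The main difficulty is that the hyperparameters are unconstrained, so that the fitted covariance can be extremely ill-conditioned. We control it by a volume argument and by explicit interpolating functions. ∎

An event of probability at least $2\delta$ meets $\mathcal T_N$. To prove that a statement holds with probability tending to one, it therefore suffices to verify it along the subsequences of Theorem 4. We do so without further comment.

### 2.2 Suitability

**Corollary 5.** *Let $(X,Y)$ be regular. If $\Phi>\log\bar v$ everywhere, standard GP regression is suitable, that is, $\mathbb E\,P_N(\hat f-m)^2\to0$. This applies whenever $v$ is constant and $m$ is not. If $\Phi<\log\bar v$ somewhere, only the collapsed case occurs and standard GP regression is not suitable.*

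**Proof.** Suppose that $\Phi>\log\bar v$ everywhere. This excludes the collapsed case. Since $\Phi(c,0,\mathbb EY)=\log\operatorname{Var}Y$, it also shows that $m$ is not constant, which excludes the dilute case. So $P_N(\hat f-m)^2\to0$ in probability. By (1) it is bounded by $2P_Ny^2+2P_N\varepsilon^2$, which is uniformly integrable.

If $v$ is constant, then $\mathbb E[vA]\ge\bar v e^{-\mathbb EL}$ by Lemma 3(a) and Jensen's inequality. If $m$ is not constant, the term containing $B$ is positive. Together these give $\Phi>\log\bar v$.

If $\Phi^*<\log\bar v$, the limit of $J$ excludes the other two cases, and (1) gives $P_Nr^2\le e^{\Phi^*}+o_P(1)$. Suitability would imply $P_Nr^2\to\bar v$. ∎

The regression thus works in the causal direction. In the anticausal direction it fails for a textbook model.

**Example 6.** Let $Y=X^2+E$ with independent $X\sim\mathcal N(0,1)$ and $E\sim\mathcal N(0,1/16)$, and regress $X$ on $Y$. Then $m=0$ and $\bar v=1$. By Lemma 3(d),
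$$\Phi(1,\rho,0)=\sqrt\pi\,\tau^2\Big(\int v\,p_Y^2-\tfrac12\int p_Y^2\Big)+O(\tau^3).$$
The Fourier transforms of $p_Y$ and $vp_Y$ are $(1-2it)^{-1/2}e^{-t^2/32}$ and $(1-2it)^{-3/2}e^{-t^2/32}$. Plancherel's theorem gives
$$\frac{\int vp_Y^2}{\int p_Y^2}=\frac{\int_0^\infty(1+u^2)^{-3/2}e^{-u^2/64}du}{\int_0^\infty(1+u^2)^{-1/2}e^{-u^2/64}du}\le\frac1{\operatorname{arsinh}8-\frac12}<\frac12,$$
where we used $e^{-u^2/64}\ge1-u^2/64$ on $[0,8]$. Hence $\Phi^*<\log\bar v$, and the regression is not suitable.

## 3. Additive Noise Models

Let $Y=f(X)+E$, where $f$ is measurable and $X,E$ are independent with densities $p_X,q$. The model is *identifiable* if $X-g(Y)$ depends on $Y$ for every measurable $g$. In particular, $f(X)$ is then not constant.

### 3.1 HSIC-based scores

**Lemma 7.** *Suppose that the empirical law of inputs and residuals converges weakly to a law $\pi$ with atomless marginals. If $\pi$ is a product measure, the ANM-pHSIC score is $o(N)$. Otherwise it is at least $N/M$ for large $N$.*

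**Proof.** The marginals are atomless, so the bandwidths stay in a compact subset of $(0,\infty)$. Pass to a subsequence along which they converge. Then $\widehat{\rm HSIC}$ converges to the population HSIC of $\pi$, which vanishes exactly for product measures (Fukumizu et al., 2008).

The mean of the Gamma distribution has a positive limit. Its variance tends to $2\mathbb E(\bar k\bar k')^2$, where $\bar k,\bar k'$ are the centered kernels at two independent draws from $\pi$. If this limit were zero, the population HSIC $\mathbb E\,\bar k\bar k'$ would vanish and $\pi$ would be a product. But then the limit would equal $2\,\mathbb E\bar k^2\,\mathbb E\bar k'^2>0$.

So shape and scale have positive finite limits. Minus the logarithm of the Gamma tail at $t$ therefore lies between $t/M-M$ and $M(1+t)$. ∎

We can now prove the main result.

**Theorem 8.** *Let $Y=f(X)+E$ be identifiable, with $p_X$ and $q$ bounded and with $X,Y$ of finite variance. Suppose that at least one of the following holds:*

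(i) *$\mathbb E(X\mid Y)$ is not constant, for instance because $X$ and $Y$ are correlated;*

(ii) *$q$ is continuous and vanishes at infinity, and $\mathbb Ee^{a|X|}<\infty$ for some $a>0$.*

*Then ANM-pHSIC returns $X\to Y$ with probability tending to one.*

**Proof.** The pair $(X,Y)$ is regular. So is $(Y,X)$: the joint density and $p_Y$ are bounded, and $\log^+(1/p_Y(y))\le|y|+e^{-|y|}/p_Y(y)$ has finite expectation. By Corollary 5 and Lemma 7, the score of $X\to Y$ is $o_P(N)$.

For the rest of the proof we regress $X$ on $Y$, so $m(y)=\mathbb E(X\mid Y=y)$. We show that this score is at least $N/M$ in each case of Theorem 4. The score is invariant under rescaling of the residuals. In the smooth and dilute cases, Lemma 7 therefore applies to the law of $(Y,X-m(Y))$, which is not a product by identifiability.

In the collapsed case the limit is the law of $(Y,V)$. Since $\mathsf R_0>0$ and $\varepsilon_0$ has a conditional density, $V$ has no atoms. Suppose for contradiction that $V$ is independent of $Y$.

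*Step 1: the regression function is constant.* By (1), $\mathbb EV=0$. Hence
$$0=\mathbb E(V\mid Y)=(m(Y)-\mu)\,B(cp_Y(Y),\rho).$$
As $B>0$, we get $m(Y)=\mu$ almost surely. This contradicts (i), so from now on we assume (ii).

*Step 2: the conditional law of $X$ depends on $y$ only through $p_Y(y)$.* The density $p_Y(y)=\mathbb E\,q(y-f(X))$ is continuous and vanishes at infinity. Where it is positive, the conditional law is
$$\nu_y(dx)=p_X(x)\,q(y-f(x))\,dx/p_Y(y).$$
This law has an exponential moment, so it is determined by its cumulants $\kappa_k(y)$. These are continuous in $y$ by dominated convergence.

Given $Y=y$ and the Poisson points, $V=\sum_j\mathsf R_j\varepsilon_j$ has mean zero and cumulants $\kappa_k(y)\sum_j\mathsf R_j^k$ for $k\ge2$. Consequently
$$\mathbb E(V^k\mid Y=y)=\kappa_k(y)\,\mathbb E\sum_j\mathsf R_j^k+\text{a polynomial in }\kappa_2(y),\dots,\kappa_{k-1}(y).$$
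By Lemma 3(a), all coefficients are continuous functions of $p_Y(y)$, and the coefficient of $\kappa_k$ is positive. The left side is almost surely constant. By continuity, the right side is constant on $\{p_Y>0\}$.

Induction on $k$ shows that $p_Y(y)=p_Y(y')>0$ implies $\nu_y=\nu_{y'}$. Since $q$ is continuous, it implies
$$q(y-t)=q(y'-t)\quad\text{for all }t\text{ in the support of }f(X).\tag{3}$$

*Step 3: this is impossible.* Choose $t_-<t_+$ in that support. Let $a_-$ and $a_+$ be the smallest and largest maximizers of $q$, and put $y_\pm=t_\pm+a_\pm$. Then $p_Y(y_\pm)>0$.

Suppose that $p_Y(y_+)\le p_Y(y_-)$. The intermediate value theorem gives $y\le y_-$ with $p_Y(y)=p_Y(y_+)$. By (3), $y-t_+$ maximizes $q$. But $y-t_+<a_-$, a contradiction. The case $p_Y(y_-)\le p_Y(y_+)$ is symmetric. ∎

The proof uses only $J\le\log\bar v+o_P(1)$, so it also covers local optima that reach this level. It applies equally when $\widehat{\rm HSIC}$ itself is the score. Under (i) the dilute case cannot occur, and fixed bandwidths are covered too. This proves, under (i), the consistency of the variant ANM-HSIC-fk that Mooij et al. (2016) left conditional.

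### 3.2 Other scores

Let $\mathbf u$ denote the inputs of the regression. Mooij et al. (2016) also consider:

- the entropy score $\hat H(\mathbf u)+\hat H(\mathbf r)$;
- the Gaussian score $\log\widehat{\operatorname{Var}}(\mathbf u)+\log\widehat{\operatorname{Var}}(\mathbf r)$;
- the empirical-Bayes score of Friedman and Nachman (2000), which with a fitted constant mean is equivalent to $\log\widehat{\operatorname{Var}}(\mathbf u)+\inf J$.

For $\hat H$ we take the differential entropy of a histogram with any fixed bin width at most one.

**Theorem 9.** *There is a model satisfying the assumptions of Theorem 8 on which all three scores, computed with standard GP regression, return $Y\to X$ with probability tending to one.*

**Proof.** Let $w=1/20$ and let $b$ be a large integer. Below, $O(1)$ is uniform in $b$ and in the bin width. Let $X$ be symmetric. With probability $1-w$ it is uniform on $[-1,1]$, and otherwise $|X|$ is uniform on $(1,1+b^2]$. Put $f(x)=0$ for $|x|\le1$, and $f(x)=\lceil(|x|-1)/b\rceil$ otherwise. Let $q$ be the symmetric triangular density on $[0,1]$.

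Then $\mathbb E(X\mid Y)=0$ while $X$ and $Y$ are dependent. The model is therefore identifiable, and it satisfies (ii).

Regress $X$ on $Y$ and evaluate $\Phi$ at $(c,\rho,\mu)=(b,b^{20},0)$.

- On $\{Y<1\}$ we have $v\le1$. Lemma 3(b) with $k=\lceil30\log b\rceil+1$ bounds the contribution of this event to $\mathbb EL$ by $k\log(1+2b^{21})/b+1=O(1)$.
- The event $\{Y>1\}$ has probability $w$. On it, $cp_Y\le1$ and $v\le4b^4$. Lemma 3(a,c) gives $L\le20\log b+O(1)$ and $vA=O(1)$.

Hence $\Phi^*\le\log b+O(1)$, whereas $\log\bar v=4\log b+O(1)$. Only the collapsed case occurs. Its limit minimizes $\Phi$, so $\mu=0$.

By (1), $\mathbb EV^2=O(b)$. By (2) and $\sum_j\mathsf R_j^2\le1$, we have $\mathbb E(V^2\mid Y<1)\le1$.

Histogram entropies converge under weak convergence to an atomless law when second moments are bounded. The limit is the entropy of the variable obtained by redistributing mass uniformly within each bin. This operation moves the variable by at most one and does not decrease its entropy. Conditioning on whether $Y<1$ changes an entropy by at most $\log2$. The Gaussian and uniform maximum-entropy bounds therefore give
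$$\lim\hat H(\mathbf r)\le\tfrac w2\log b+O(1),\qquad\lim\hat H(\mathbf y)\le w\log b+O(1).$$
In the causal direction the regression is suitable, so the limiting score is at least $H(X)+H(E)\ge2w\log b-O(1)$. For large $b$ this exceeds the anticausal score.

The other two scores are at most $\log\operatorname{Var}Y+\Phi^*+o_P(1)\le3\log b+O(1)$ in the anticausal direction. In the causal direction they tend to $\log\operatorname{Var}X+\log\operatorname{Var}E=4\log b+O(1)$. ∎

With the true regression functions, the population entropy and Gaussian scores both select $X\to Y$ in this model. The failure is thus different from the population-level failure of Gaussian scores studied by Schultheiss and Bühlmann (2023). It does not contradict Kpotufe et al. (2014), whose regression assumptions are violated here.

### 3.3 More than two variables

Let $X_j=f_j(X_{{\rm pa}(j)})+E_j$ follow a directed acyclic graph, with independent noises, a joint density and finite variances. The ordering phase of RESIT (Peters et al., 2014) regresses each remaining variable on all other remaining variables. It removes the variable whose residuals are least dependent on the inputs, and repeats.

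We use GP regression with one unconstrained length scale per input, and with $\rho\in[0,\rho_{\max}]$ for an arbitrary fixed $\rho_{\max}>0$. As before, $J$ is minimized up to $o_P(1)$. Dependence is measured by $\widehat{\rm HSIC}$ with fixed Gaussian kernels.

**Theorem 10.** *Suppose that the following holds for every ancestral set $S$ and every $j\in S$ with a child in $S$: the regression function $\mathbb E(X_j\mid X_{S\setminus j})$ is not constant, and its residual depends on $X_{S\setminus j}$. Then, with probability tending to one, the variables are removed in a reverse causal order.*

**Proof.** See Appendix B. ∎

## 4. Discussion and Conclusion

We have shown that the original additive noise method is consistent although its anticausal regression can fail. A collapsed fit removes only part of the signal, and an independence test detects the part that remains. When there is no signal in the mean, the dependence shows in higher moments. Scores that measure the size of the residuals can instead reward the collapse.

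Several cases remain open. Theorem 8 does not cover models that violate both (i) and (ii). Theorem 10 needs a bound on $\rho$. Our results concern exact GP regression, whereas the experiments of Mooij et al. (2016) used a sparse approximation. Finally, the results are asymptotic, and we do not claim that collapse accounts for the differences measured on their benchmark.

## Appendix A. Proof of Theorem 4

Let $\|g\|$ denote the norm in the reproducing kernel Hilbert space of the regression kernel. We use the ridge regression identity
$$\mathbf z^T(\sigma^2I+s^2K)^{-1}\mathbf z=\min_g\big\{|\mathbf z-g(\mathbf x)|^2/\sigma^2+\|g\|^2/s^2\big\}.\tag{4}$$
For the fitted values, write $s^2=\rho Q$ and $C=Q(I+\rho K)$. The minimizer is $\hat f-\mu$, and
$$\mathbf z^TC^{-1}\mathbf z=N,\qquad\log\det C=NJ,\qquad\|\hat f-\mu\|^2\le s^2N.\tag{5}$$

### A.1 Local limits

The method of this subsection is familiar from geometric probability and Euclidean random matrices (Penrose and Yukich, 2003; Bordenave, 2008). The scaling resembles the increasing-domain setting of Bachoc (2018), but here the optimizer selects it.

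Let $\mathcal H$ consist of the continuous functions $h$ on $[0,\infty)$ with $h(t)e^{-t}\to0$, normed by $\|h\|_*=\sup_t|h(t)|e^{-t}$. It is classical that polynomials are dense in $\mathcal H$. The functions $1/(1+\rho t)$ and $\log(1+\rho t)$ depend continuously on $\rho\ge0$ in $\mathcal H$.

In the *Poisson model* we draw $X=x$, take points $t_j$ of intensity $cp(x)$ together with $t_0=0$, and attach i.i.d. marks $m(x)+\varepsilon_j$. For polynomial $h$, the row $h(\mathsf K)_{0\cdot}$ and its sum are given by absolutely convergent series. The proof below extends them to $h\in\mathcal H$ by continuity in $L^2$.

**Lemma 11.** *Let $(X,Y)$ be regular, $\ell=c/N$ and $h\in\mathcal H$. Attach to the $i$th data point the vector*
$$\zeta_i=\Big(x_i,\ y_i,\ h(K)_{ii},\ (h(K)\mathbf 1)_i,\ \big(\textstyle\sum_j(h(K)_{ij})^k\big)_{k\ge2}\Big).$$
*If $h$ is bounded, append $(h(K)\mathbf y)_i$. Then the empirical law of the $\zeta_i$ converges weakly, in probability, to the law of the corresponding vector at $t_0$ in the Poisson model.*

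*The limit is continuous in $(c,h)$. Convergence is uniform on compact subsets of $(0,\infty)\times\mathcal H$, where the functions $h$ must be uniformly bounded if the last coordinate is included.*

**Proof.** Fix $c_1\ge c$. Let $W$ be the kernel matrix at length scale $2c_1/N$, with row sums $D_i$, and put $\Xi=P_Ne^{2D}$. Since $\mathbb E(W_{12}\mid x_1)\le M/N$, we have $\mathbb E\,\Xi\le M$.

For $k\ge1$ we have $\mathbf 1^TW^k\mathbf 1\le\sum_iD_i^k$. To see this, write the left side as the integral of $D_{i_1}\cdots D_{i_{k-1}}$ over the Markov chain with transitions $W_{ij}/D_i$ and invariant measure $(D_i)$, and apply the AM–GM inequality. As $0\le K_{ij}\le W_{ij}$, it follows that $\mathbf 1^Te^{2K}\mathbf 1\le N\Xi$. Hence, for every vector $\mathbf a$,
$$\operatorname{tr}h(K)^2\le N\Xi\|h\|_*^2,\qquad|h(K)\mathbf a|^2\le N\Xi\|h\|_*^2\max_ia_i^2.\tag{6}$$

*Step 1: finite range.* Let $h$ be a polynomial, clip $Y$ to a bounded interval, and multiply the kernel by a continuous cut-off with compact support. Then $\zeta_1$, including the last coordinate, is a continuous function of the marked points $((x_j-x_1)/\ell,y_j)$ in a bounded window.

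Almost every $x$ is a Lebesgue point of $x\mapsto p(x)\mathbb E(\psi(Y)\mid X=x)$ for all $\psi$ in a countable dense family of continuous functions. Given such a value $x_1=x$, the marked points converge in law to the Poisson model. For two distinct values $x_1,x_2$ the windows are eventually disjoint, and the limits are independent. So for bounded continuous $\phi$, the mean of $P_N\phi(\zeta)$ has the claimed limit and its variance tends to zero.

*Step 2: changing the kernel.* If $0\le K'_{ij}\le W_{ij}$ and $|K_{ij}-K'_{ij}|\le\eta W_{ij}$, then $|K^k-K'^k|\le k\eta W^k$ entrywise. The rows of $h(K)$ therefore change by $O(\eta\sqrt\Xi)$ in the empirical root mean square of their $\ell^1$ norms. Power sums of order at least two are uniformly continuous on bounded subsets of $\ell^2$.

This estimate removes the cut-off. Since $t^2e^{-t^2/2}\le Me^{-t^2/8}$, it also gives equicontinuity in $\log c$. In the Poisson model the cut-off is removed by monotone convergence for each monomial, with finite limits by (6) and Fatou's lemma.

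*Step 3: general $h$ and $Y$.* Apply (6) and Fatou's lemma to uniform inputs on $[0,1]$. For polynomial $h$ and bounded $\lambda$ we obtain
$$\mathbb E\sum_j(h(\mathsf K)_{0j})^2+\mathbb E(h(\mathsf K)\mathbf 1)_0^2\le M\|h\|_*^2.$$
This defines the row and its sum for all $h\in\mathcal H$. The last coordinate is defined as $m(x)(h(\mathsf K)\mathbf 1)_0+\sum_jh(\mathsf K)_{0j}\varepsilon_j$. Polynomial approximation and (6) extend the convergence to $\mathcal H$, uniformly on compact sets.

Finally we remove the clipping. In the sample we use that $h(K)$ has operator norm at most $\sup|h|$. In the Poisson model we use the last display. ∎

Suppose that $(N\ell,\rho,\mu)$ converges with $\lim N\ell\in(0,\infty)$. Since $|R\mathbf z|\le|\mathbf z|$, the products $z_i(R\mathbf z)_i$ are uniformly integrable under the empirical laws. Lemma 11 thus gives, locally uniformly in the parameters,
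$$\tfrac1N\log\det(I+\rho K)\to\mathbb EL,\qquad\tfrac1N\mathbf z^TR\mathbf z\to\mathbb E[vA+(m-\mu)^2B].\tag{7}$$
The second expression is quadratic in $\mu$, so the fitted mean converges to $\mathbb E[mB]/\mathbb EB$.

### A.2 Interpolation bounds

Put $t_{ij}=(x_i-x_j)/\ell$, $d_i=\sum_jK_{ij}$, and
$$\Gamma_i=\frac12\int_0^\infty\prod_{j\ne i}(1+u/t_{ij}^2)^2\,e^{-u/2}\,du .$$
By diagonal dominance,
$$K\preceq\operatorname{diag}(d_i),\qquad R\succeq\operatorname{diag}\big(1/(1+\rho d_i)\big).\tag{8}$$

**Lemma 12.**

(a) *$d_i\le\Gamma_i$ and $(K^{-1})_{ii}\le\Gamma_i$.*

(b) *For every vector $\mathbf a$, $\ \mathbf a^TK\mathbf a\ge\frac1{12}\sum_{i:\Gamma_i\le2}a_i^2$.*

(c) *$\Gamma_i$ increases with $\ell$. At $\ell=c/N$, the quantity $\sup_N\mathbb E(\Gamma_i-1)^{1/5}$ is finite and tends to zero as $c\to0$.*

**Proof.** We have $\Gamma_i\ge1+4\sum_{j\ne i}t_{ij}^{-2}\ge d_i$. Rescale so that $\ell=1$. The Hilbert space then consists of the entire functions for which
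$$\|g\|^2=\frac1\pi\int_{\mathbb C}|g(\xi)|^2e^{-2(\operatorname{Im}\xi)^2}d^2\xi$$
is finite (Steinwart et al., 2006). The functions
$$g_i(\xi)=e^{-(\xi-x_i)^2/2}\prod_{j\ne i}\big(1-(\xi-x_i)^2/t_{ij}^2\big)$$
satisfy $g_i(x_j)=\delta_{ij}$. Polar coordinates around $x_i$ give $\|g_i\|^2\le\Gamma_i$. With the extra weight $e^{|\xi-x_i|^2/2}$, the same integral is at most $2\Gamma_i$. Since $(K^{-1})_{ii}$ is the least squared norm of such an interpolant, (a) follows.

Points with $\Gamma_i\le2$ are at distance at least 2 from each other. The sum of $e^{-|\xi-x_i|^2/2}$ over them is thus at most 3. Let $\Sigma$ be the sum of $a_i^2$ over these points, and let $g$ be the sum of $a_ig_i$ over them. Cauchy–Schwarz gives $\|g\|^2\le12\Sigma$. Since $\Sigma=\sum_ja_jg(x_j)\le\|g\|(\mathbf a^TK\mathbf a)^{1/2}$, (b) follows.

For (c), let $Z_n=\prod_{j\ne i}(1+n/t_{ij}^2)^{2/5}$. The function $(1+t^{-2})^{2/5}-1$ is integrable and $p$ is bounded, so $\mathbb EZ_n\le e^{Mc\sqrt n}$. Split the integral defining $\Gamma_i$ at the integers. The map $z\mapsto(z^5-1)^{1/5}$ is concave on $[1,\infty)$, so
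$$\mathbb E(\Gamma_i-1)^{1/5}\le\sum_{n\ge1}e^{-(n-1)/10}\big(e^{5Mc\sqrt n}-1\big)^{1/5}.$$
This is finite and tends to zero with $c$. ∎

**Proof of Lemma 3.** By Lemma 11 we may compute with uniform inputs on $[0,1]$ and $\ell=\lambda/N$, and then let $N\to\infty$.

(a) We have $R_{ii}\ge1/(1+\rho)$ and $0\preceq R\preceq I$. The bounds on $L$ and $A$ follow from the AM–GM inequality for eigenvalues. By (8) and the Schur product theorem, $\sum_{ij}(R_{ij})^k\ge\sum_i(1+\rho d_i)^{-k}$ for $k\ge1$. This gives positivity. Continuity is part of Lemma 11.

(b) Cut $[0,1]$ into $\lceil N/\lambda\rceil$ cells of length at most $\ell$. Consider a cell with $n$ points, in rescaled coordinates $t\in[0,1]$. Expanding $e^{tt'}$ writes its kernel matrix as a sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $n/k!$. The cell contributes at most $k\log(1+\rho n)+\rho n/k!$ to the log determinant. Fischer's inequality and concavity give the bound on $L$.

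The row sums have limiting mean $\bar d=1+\sqrt{2\pi}\lambda$ and variance $\sqrt\pi\lambda$. In (4), take $\mathbf z=\mathbf 1$ and the kernel expansion with all coefficients equal to $1/\bar d$. This gives $B(\lambda,1)\le\sqrt\pi\lambda/\bar d^2+1/\bar d$.

(c) Cauchy–Schwarz with the vector $\mathbf e_i-\mathbf e_j$ gives $R_{ii}\ge1/(2+\rho t_{ij}^2)$. The rescaled nearest-neighbour distance is asymptotically an exponential variable $t$. Hence $\rho A\ge\mathbb E(2/\rho+t^2)^{-1}\to\infty$. The upper bound follows from Lemma 12, since $R_{ii}\le\min(1,\Gamma_i/\rho)\le(\Gamma_i/\rho)^{1/5}$.

(d) Write $I+\rho K=(1+\rho)(I+\tau(K-I))$ and expand to second order in $\tau$. The eigenvalues of $K-I$ have mean zero and limiting variance $\sqrt\pi\lambda$. Their third absolute moment is bounded by (6). ∎

### A.3 A bound on the fitted covariance

The next argument is a uniform version of the no-hypercompression inequality (Grünwald, 2007).

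**Lemma 13.** *For every $J_0$ there is an $M$ such that, with probability tending to one, all hyperparameters with $J\le J_0$ satisfy $\log\det(I+C)\le MN$.*

**Proof.** With probability tending to one, $N^{-3}\le|x_i-x_j|\le N$ for all $i\ne j$, and
$$|\mathbf y|^2\le MN,\qquad\min_\mu|\mathbf y-\mu\mathbf 1|^2\ge N/M,\qquad\prod_ip(y_i\mid x_i)\le e^{MN}.$$
We work on this event. Let $T=\lceil\log\det(I+C^{-1})\rceil$. By (5), $\log\det(I+C)\le T+NJ_0$. It suffices to exclude $T\ge M_1N$ for a large $M_1\ge\max(J_0,1)$. The constants below do not depend on $M_1$. For such $T$, the spectrum of $C$ lies in $[e^{-T},e^{2T}]$.

*Discretizing the covariance.* Each of the following operations changes $C=\sigma^2I+s^2K$ by at most an absolute factor in the semidefinite order.

1. Raise $\sigma^2$ to at least $e^{-T}$ and $s^2$ to at least $e^{-2T}$, and round both up to powers of two.
2. Clip $\ell$ to $[N^{-4},e^{3T}]$. At the lower end both kernel matrices are close to $I$. At the upper end $s^2K$ changes by $O(N^3e^{-4T})$ in norm.
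3. Round $\log\ell$ to a multiple of $1/T$.

To justify the third operation, write $K$ as the mixture of the matrices $(e^{i\omega(x_j-x_k)})_{jk}$ over $\omega\sim\mathcal N(0,\ell^{-2})$. The two mixing densities are comparable on $\ell^2\omega^2\le8T$. The remaining frequencies contribute $O(e^{-T})$ to the norm of $s^2K$.

We obtain one of $O(T^4)$ matrices $\tilde C$, from a list that depends only on $\mathbf x$ and $T$. Let $\gamma=\sigma^2+s^2$ be its diagonal entry.

*Discretizing the mean.* By (5), $|\mathbf z|^2\le MN^2\gamma$. Since $|\mathbf y|\le M|\mathbf z|$, we get $|\mu|\le M\sqrt{N\gamma}$.

We claim that $\mathbf 1^T\tilde C^{-1}\mathbf 1\le MNT/\gamma$. This is clear if $s^2\le\sigma^2$. Otherwise rescale to $\ell=1$, and let $g$ be the standard normal density convolved with the indicator of $\bigcup_i[x_i-T,x_i+T]$. Then $\|g\|^2\le NT$ and $|1-g(x_i)|\le2e^{-T^2/2}$. The claim follows from (4) and $s^2/\sigma^2\le2e^{3T}$.

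Round $\mu$ to a multiple $\tilde\mu$ of $\sqrt{\gamma/T}$. There are at most $MT$ choices, and $\mathbf y$ lies in the set
$$\big\{\mathbf a:\ |\mathbf a|^2\le MN,\ \ (\mathbf a-\tilde\mu\mathbf 1)^T\tilde C^{-1}(\mathbf a-\tilde\mu\mathbf 1)\le MN\big\}.$$

*Volume.* Differences of points in this set satisfy $\mathbf a^T(I+\tilde C^{-1})\mathbf a\le MN$. Its volume is therefore at most $e^{MN}\det(I+\tilde C^{-1})^{-1/2}\le e^{MN-T/2}$. By the bound on the conditional density, the total probability given $\mathbf x$ is at most
$$\sum_{T\ge M_1N}MT^5e^{MN-T/2}.$$
This tends to zero if $M_1$ is large. ∎

### A.4 The three cases

We need one more uniform law. Let $\mathcal F_n$ be the class of piecewise polynomials with arbitrary breakpoints and at most $n$ coefficients in total, each piece having at least one. On $k\ge n$ points its subgraphs produce at most $2^n(ek/n)^{2n}$ patterns. Its pseudo-dimension is therefore $O(n)$.

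Let $[\cdot]_b$ denote clipping to $[-b,b]$. Let $\phi(x,y,t)$ be bounded, and uniformly Lipschitz in $t\in[-b,b]$. The entropy bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14) and the bounded differences inequality give
$$\sup_{h\in\mathcal F_{\eta N}}\big|(P_N-P)\,\phi(x,y,[h(x)]_b)\big|\le M\sqrt\eta+o_P(1),\tag{9}$$
with $M$ independent of $\eta$. We use (9) for $\phi=([y]_b-t)^2$, for $\phi=\min(1,|t-m(x)|)$, and for $\phi=t$. The last choice covers indicators of unions of intervals.

**The sets $\mathcal T_N$.** We use countably many statements of the form $o_P(1)$ or $O_P(1)$. They are laws of large numbers, Lemma 11 and (7) on compact sets, Lemma 13, the bound (9), and bounds on
$$\Gamma^*(c):=P_N(\Gamma-1)^{1/5}\quad\text{at }\ell=c/N .$$
For the latter we include $\Gamma^*(k)=O_P(1)$ for all integers $k\ge1$. We also include $\sum_k2^k\Gamma^*(c_k)=O_P(1)$, where Lemma 12(c) provides $c_k>0$ with $\mathbb E\Gamma^*(c_k)\le4^{-k}$.

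The $j$th statement holds with deterministic bounds outside an event of probability $\delta2^{-j}$. Let $\mathcal T_N$ be the complement of the union of these events. From now on we argue deterministically. We assume $\limsup J\le\log\bar v$ and pass to a subsequence along which $N\ell$ converges in $[0,\infty]$.

**Smooth case.** Suppose that $N\ell\to\infty$. Let $n=\lceil1/\ell\rceil$ and $\theta=N/n$, so that $\theta\to\infty$.

A maximal $3\ell$-separated subset of the inputs has at least $n/M$ points. Indeed, if it has fewer than $n$, its $3\ell$-neighbourhood has probability at least $1/2$ by (9), and $p$ is bounded. The kernel matrix of this subset is at least $I/2$ by diagonal dominance. Lemma 13 gives $n\log(1+s^2/2)\le MN$. By (5), $g=\hat f-\mu$ therefore satisfies $\|g\|^2\le ne^{M\theta}$.

In the coordinate $x/\ell$, the Fourier expression for the norm gives $\int|g^{(k)}|^2\le3\cdot2^kk!\,\|g\|^2$. Cut the line into cells of length $\ell$. On each cell, approximate $\hat f$ by a Taylor polynomial of degree below $k=\lceil\theta/\sqrt{\log\theta}\rceil$. The uniform errors $e_j$ on the cells satisfy
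$$\sum_je_j^2\le ne^{M\theta}\,\frac{3\cdot2^kk!}{((k-1)!)^2}=o(n).$$
For fixed $\eta>0$, only $o(n)$ cells have $e_j>\eta$. Each cell has probability at most $M/n$. Their union thus has vanishing probability, and vanishing empirical mass by (9).

On any bounded interval the approximation has $O(nk)=o(N)$ coefficients. Hence (9) gives $(P_N-P)\phi(x,y,[\hat f(x)]_b)\to0$. Clipping is a contraction, so by (1),
$$P([y]_b-[\hat f]_b)^2\le P_Nr^2+o(1)\le\bar v+o(1).$$
Since $P(y-[\hat f]_b)^2=\bar v+P([\hat f]_b-m)^2$, it follows that $\limsup_NP([\hat f]_b-m)^2\to0$ as $b\to\infty$. The second choice of $\phi$ now shows that $r-\varepsilon=m-\hat f$ tends to zero in empirical measure.

Finally,
$$P_N(r-\varepsilon)^2=P_Nr^2-P_N\varepsilon^2-2P_N\,\varepsilon(r-\varepsilon).$$
The last term tends to zero, because $\varepsilon^2$ is uniformly integrable and $P_N(r-\varepsilon)^2$ is bounded. So $P_N(r-\varepsilon)^2\to0$, and (1) gives $J\to\log\bar v$.

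**Collapsed case.** Suppose that $N\ell\to c\in(0,\infty)$. Put $C_0=(I+\rho K)/(1+\rho)$, a convex combination of $I$ and $K$. Then
$$J=\tfrac1N\log\det C_0+\log\big((1+\rho)Q\big).$$
Concavity of the log determinant, Hadamard's inequality for $K^{-1}$ and Lemma 12(a) give
$$0\ge\tfrac1N\log\det C_0\ge\tfrac1N\log\det K\ge-P_N\log\Gamma\ge-5\,\Gamma^*(N\ell).\tag{10}$$
Thus $(1+\rho)Q$ is bounded.

The matrix $\rho R$ increases with $\rho$. If $\rho\to\infty$, then (7) gives $\liminf(1+\rho)Q\ge\rho_0\,\mathbb E[vA(cp,\rho_0)]$ for every $\rho_0$. Since $v>0$, Lemma 3(c) and Fatou's lemma show that the right side is unbounded. So $\rho$ is bounded, and we may assume that it converges. The claims follow from (7) and Lemma 11.

**Dilute case.** Suppose that $N\ell\to0$. Then $\Gamma^*(N\ell)\to0$. So $\Gamma_i\to1$ in empirical measure, and $\log\det C_0=o(N)$ by (10). Let $\Delta=\operatorname{diag}(\Gamma_i)$. By (8) and Lemma 12(a), $C_0\preceq\Delta$, and therefore
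$$\tfrac1N\mathbf z^T\Delta^{-1}\mathbf z\le\tfrac1N\mathbf z^TC_0^{-1}\mathbf z=(1+\rho)Q\le\bar v+o(1).$$
It follows that $\mu$ is bounded, and we may assume that it converges. The left side then tends to $\bar v+\mathbb E(m(X)-\mu)^2$. Hence $m$ equals the limit of $\mu$, both quadratic forms tend to $\bar v$, and $J\to\log\bar v$.

The vector $\mathbf a=C_0^{-1}\mathbf z-\Delta^{-1}\mathbf z$ satisfies
$$\mathbf a^TC_0\mathbf a\le\mathbf z^TC_0^{-1}\mathbf z-\mathbf z^T\Delta^{-1}\mathbf z=o(N).$$
Lemma 12(b) holds for $C_0$ as well, so $a_i\to0$ in empirical measure. Since $C_0^{-1}\mathbf z=(1+\rho)\mathbf r$, we conclude that $(1+\rho)r_i-\varepsilon_i\to0$ in empirical measure.

**The limit of $\inf J$.** By (7), $\limsup(\inf J)\le\Phi^*\le\log\bar v$. The three cases thus apply to near-minimizers. In each case $J$ has a finite limit that is at least $\Phi^*$. Hence $\Phi^*$ is finite and $\inf J\to\Phi^*$. ∎

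## Appendix B. Proof of Theorem 10

Consider one regression, with input $X\in\mathbb R^d$ and output $Y$. We prove two claims.

(I) If $\varepsilon$ is independent of $X$, then $\widehat{\rm HSIC}\to0$ in probability.

(II) If $\varepsilon$ depends on $X$ and $m$ is not constant, then $\widehat{\rm HSIC}$ is bounded away from zero in probability.

Claim (I) applies to the sinks of an ancestral set, and claim (II) to its other elements. Removing a sink leaves an ancestral set, so the theorem follows by induction. As in Appendix A.4, we argue along subsequences of samples that satisfy the uniform laws below.

**A uniform law.** Let $R^\circ=\lim_{t\to\infty}(I+\rho K+t\mathbf 1\mathbf 1^T)^{-1}$. Then $\mathbf r=R^\circ\mathbf y$ and $NQ=\mathbf y^TR^\circ\mathbf y$. Also $0\preceq R^\circ\preceq R$, the difference has rank one, and $R^\circ$ is 1-Lipschitz in $\rho K$.

Each coordinate factor of $K_{ij}$ is monotone in its length scale. Given the inputs, the matrices $\rho K$ therefore have a $1/N$-net of polynomial size in operator norm. Truncate and conditionally center $\varepsilon$, and apply the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013) on this net. With $\mathbf m=(m(x_i))_i$ and $k=1,2$, we obtain uniformly in the hyperparameters
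$$\mathbf m^TR^\circ\boldsymbol\varepsilon=o_P(N),\qquad\boldsymbol\varepsilon^T(R^\circ)^k\boldsymbol\varepsilon=\sum_iv(x_i)\big((R^\circ)^k\big)_{ii}+o_P(N).\tag{11}$$

**Large length scales.** Put $c=N\prod_k\min(\ell_k,1)$ and $D=\frac1N\log\det(I+\rho K)$. We claim that $c\to\infty$ implies $D\to0$.

Cut $[-b,b]^d$ into $o(N)$ boxes with sides at most $\eta\min(\ell_k,1)$. Within a box all kernel entries are at least $1-d\eta^2$. A box with $n$ points thus contributes at most $\log(1+\rho n)+\rho nd\eta^2$ to $ND$. Each point outside the cube contributes at most $\log(1+\rho)$. The claim follows from Fischer's inequality on letting $N\to\infty$, then $\eta\to0$ and $b\to\infty$.

The Hilbert space of a fixed Gaussian kernel is dense in $L^2(\mathbb P_X)$. With (4), the claim therefore gives $\inf J\le\log\bar v+o_P(1)$.

**Small length scales.** We claim that if $c$ is bounded, the empirical laws of the row sums $d_i$ are tight. Increasing a length scale increases $d_i$. We may thus assume that $1\le c\le M$ and that each $\ell_k$ is either infinite or a power of two at most one. There are only polylogarithmically many such choices.

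Use the grid of boxes with sides $\ell_k$. For each box, sum over all data points the largest value that their kernel function takes on that box. This sum bounds $d_i$ for the points in the box, and its total over all boxes is at most $MN$. The points with $d_i>t$ therefore lie in at most $MN/t$ boxes.

At most $MN$ boxes meet $[-b,b]^d$, and each has volume at most $M/N$ inside this cube. By absolute continuity, the part of the cube covered by $MN/t$ boxes has probability tending to zero as $t\to\infty$. There are at most $\exp(MN\log t/t)$ such unions for each grid. Hoeffding's inequality shows that all of them have small empirical mass, which proves tightness.

**Proof of (I).** Let $a=\operatorname{tr}R/N\in[1/(1+\rho_{\max}),1]$. By (11),
$$Q=\mathbf m^TR^\circ\mathbf m/N+\bar va+o(1).$$
The quantity $D+\log a$ is the average of $e/a-1-\log(e/a)\ge0$ over the eigenvalues $e$ of $R$. So $J\le\log\bar v+o(1)$ forces $\mathbf m^TR^\circ\mathbf m=o(N)$ and $\operatorname{tr}(R-aI)^2=o(N)$. By (11), $|\mathbf r-a\boldsymbol\varepsilon|^2=o(N)$. Every limit of the empirical law of $(x_i,r_i)$ is therefore a product, and (I) follows.

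**Proof of (II).** Suppose that $\widehat{\rm HSIC}\to0$ along a subsequence. By (1), we may assume that the empirical law of $(x_i,r_i)$ converges to a product whose second factor has mean zero. Approximating $m$ in $L^2$ by bounded continuous functions gives $\mathbf m^T\mathbf r=o(N)$. By (8) and (11),
$$\min_\mu\sum_i\frac{(m(x_i)-\mu)^2}{1+\rho d_i}\le\mathbf m^TR^\circ\mathbf m=o(N).$$
Since $m$ is not constant, the row sums cannot be tight along any subsequence. So $c\to\infty$, and $\operatorname{tr}(I-R)\le ND=o(N)$. By (11) and the integrability of $v$, we get $|(I-R^\circ)\boldsymbol\varepsilon|^2=o(N)$. Hence $|\mathbf r-\boldsymbol\varepsilon|^2=o(N)$. The limit is then the law of $(X,\varepsilon)$, which is not a product. This contradiction proves (II). ∎
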